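# Commuting Edits Orthogonal to a Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier orthogonalization (Xu et al., 2022) splits a classifier into a principal part and an orthogonal part, and turns CycleGAN into an editor that changes only the first. Exchanging the parts gives a second editor. We ask whether the two edits can be applied in either order. Both editors exist exactly when the orthogonalized classifier is calibrated. They can be chosen to commute exactly when the classifiers are orthogonal given a context that is independent of the label. Our main result is an exact formula for the least probability that the order matters: it is an explicit factor times the Bell nonlocal content of a no-signalling box read off from the classifiers' outputs. This probability can be arbitrarily close to one, even for linear classifiers with perpendicular decision boundaries.

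## 1 Introduction

Editors that change one attribute at a time are useful because they can be chained. After recoloring a digit we may recolor its background, and we expect the opposite order to give the same image. This expectation is built into group-theoretic disentanglement (Higgins et al., 2018) and into soundness criteria for counterfactual image models (Monteiro et al., 2023). Xu et al. (2022) obtain such an editor from classifiers alone. They remove a *principal classifier* $w_1$ from the full domain classifier $w_x$, and use the remainder $w_2=w_x\setminus w_1$ to tilt the CycleGAN loss. The result is a *style editor* $G$. Exchanging $w_1$ and $w_2$ gives a *content editor* $H$.

Order causes no trouble for Gaussian shifts. Let the domains be $\mathcal N(-v/2,I)$ and $\mathcal N(v/2,I)$, where $v=v_1+v_2$ and $v_1^\top v_2=0$. If $w_1$ reads $v_1^\top x$, then $w_2$ reads $v_2^\top x$. The translations by $v_1$ and $v_2$ are exact editors, and they commute.

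The general case is less clear. The classifier $w_x\setminus w_1$ is defined whether or not the data have orthogonal latent variables, and each loss typically has many minimizers. Our question is: *among all exact editors, how small can the probability of $GHx\ne HGx$ be?*

The answer depends only on the joint law of the odds $a=w_1/(1-w_1)$ and $b=w_2/(1-w_2)$. Reweight this law by $|a-1||b-1|$ and regard the classifiers as the two parties of a Bell experiment. A party's *setting* is its predicted label, and its *outcome* is its confidence. This gives a no-signalling box, and we prove that

$$\min_{G,H}\ P(GHx\neq HGx)\;=\;\tfrac14\,\mathbb E\big[|a-1||b-1|\big]\times(\text{nonlocal content of the box}).$$

Invertible generators whose errors tend to zero cannot beat this value in the limit. We also show that orthogonality, which Xu et al. assume, can be recognized from the editors:

| Editors | Equivalent property of $(w_1,w_2)$ |
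|---|---|
| exist | calibrated |
| can be chosen to commute | orthogonal given a context |
| can be chosen to commute and share no invariant | orthogonal |

The last row assumes a finite KL divergence between the domains. Examples in the plane separate the three rows.

## 2 Notations and Definition

**Symbols.** The data $X$ take values in a standard Borel space $\mathcal X$. For a measure $\nu$, we write $f\nu$ for its reweighting by $f$, $G_\#\nu$ for its image under $G$, and $\|\nu\|_1$ for its total variation norm. Bijections are measurable in both directions, and null sets are ignored.

**Distributions.** The domain label $Y$ is uniform on $\{0,1\}$. The laws $P$ and $Q$ of $X$ given $Y=0$ and $Y=1$ are mutually absolutely continuous, and $\mathbb E$ is expectation under $P$. The full classifier is $w_x=\Pr(Y=1\mid X)$. The principal classifier is $w_1=\Pr(Y=1\mid z_1(X))$ for an arbitrary feature $z_1$. Orthogonalization divides the odds of $w_x$ by those of $w_1$. Hence $a,b>0$ and

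$$Q=abP,\qquad \mathbb E[b\mid a]=1,\qquad \mathbb Ea=\mathbb Eb=1. \tag{1}$$

The last two statements follow from $a=\mathbb E[ab\mid z_1(X)]$. We call $w_2$ *calibrated* if $\Pr(Y=1\mid w_2)=w_2$, which is equivalent to

$$\mathbb E[a\mid b]=1. \tag{2}$$

**Noise.** We assume that the conditional law of $X$ given $(a,b)$ is almost surely atomless. Appending an independent noise coordinate to $X$ always ensures this. Our constructions use the assumption, but our necessary conditions and lower bounds do not.

Against an optimal discriminator, the orthogonal GAN loss of a generator with output law $\tilde P$ is $\mathbb E_{\tilde P}\log\frac{\tilde P}{\tilde P+Q/b}$. By Jensen's inequality, as in Proposition 2 of Xu et al., it is at least $-\log 2$, with equality exactly when $\tilde P=aP$. The reverse generator similarly aims to send $Q$ to $bP$. The cycle loss vanishes when the two generators are mutually inverse. This describes the exact solutions.

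**Definition 1 (Editors).** A *style editor* is a bijection $G$ of $\mathcal X$ with $G_\#P=aP$ and $G^{-1}_\#Q=bP$. A *content editor* is a bijection $H$ with $H_\#P=bP$ and $H^{-1}_\#Q=aP$.

Both $GH$ and $HG$ send $P$ to $Q$, so the output distribution never reveals the order. For arbitrary bijections we define the errors

$$e_1(G)=\|G_\#P-aP\|_1+\|G^{-1}_\#Q-bP\|_1,\qquad e_2(H)=\|H_\#P-bP\|_1+\|H^{-1}_\#Q-aP\|_1 .$$

**Definition 2 (Orthogonality given a context).** The classifiers are *orthogonal given* a statistic $T$ of $X$ if, under $P$ and conditionally on $T$, the odds $a,b$ are independent with mean one. They are *orthogonal* if this holds for constant $T$.

Equivalently, $T$ is independent of $Y$, both classifiers are calibrated given $T$, and their outputs are independent given $(Y,T)$.

**Remark.** For constant $T$, this says that $w_1,w_2$ are the Bayes classifiers of some pair of orthogonal random variables in the sense of Xu et al., with a measurable bijection in place of their diffeomorphism. Indeed, Lemma 1 in the appendix identifies $X$ with $(a,b,\xi)$ for an independent uniform $\xi$, and we can take $Z_1=a$ and $Z_2=(b,\xi)$.

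## 3 Constructing the Editors

### 3.1 A single editor

The GAN losses constrain only distributions. Together with invertibility, they force each individual sample to keep its orthogonal prediction.

**Proposition 1.**

(i) *Every bijection $G$ satisfies $\mathbb E\big[(1+b)\,|w_2\circ G-w_2|\big]\le e_1(G)$. Hence the style editors are exactly the bijections with $G_\#P=aP$ and $b\circ G=b$. The symmetric statements hold for $H$.*

(ii) *A content editor always exists. A style editor exists if and only if $w_2$ is calibrated.*

The exact statements are instances of known facts about two-way transport (Torgersen, 1991; Wang & Zhang, 2022). Appendix A.1 gives a short proof.

### 3.2 Commuting editors

A *common invariant* of $G$ and $H$ is a measurable function that both leave unchanged.

**Theorem 1.**

(i) *Commuting editors exist if and only if $w_1,w_2$ are orthogonal given some context. The common invariants of any commuting pair form such a context.*

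(ii) *If some commuting editors have no nonconstant common invariant, then $w_1,w_2$ are orthogonal. The converse holds when $\mathrm{KL}(P\|Q)<\infty$.*

The proof is in Appendix A.2. The theorem derives a conditional independence from the purely algebraic relation $GH=HG$.

**A context can be necessary.** Let $\varphi$ be the standard normal density. On $\mathbb R^2$, take $a=e^{x_1}$, $b=e^{x_2}$ and

$$p(x)\ \propto\ \varphi(x_1+\tfrac12)\,\varphi(x_2+\tfrac12)\,\big(2+\cos 2\pi(x_1-x_2)\big).$$

This adapts the periodic perturbation of the lognormal law (Heyde, 1963). Since $\varphi(u-\frac12)=e^u\varphi(u+\frac12)$, the two unit translations are commuting editors. The classifiers are not independent given $Y$, but they are orthogonal given $X \bmod \mathbb Z^2$.

## 4 A Bell Inequality for Controlled Style Transfer

Assume from now on that $w_2$ is calibrated, so that both editors exist.

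### 4.1 The least probability that order matters

Let $\mu$ be the law of $(a,b)$ under $P$, and put $I_-=(0,1)$ and $I_+=(1,\infty)$. For $\sigma,\tau\in\{-,+\}$, define

$$\kappa_{\sigma\tau}=|a-1|\,|b-1|\,\mu\quad\text{restricted to }I_\sigma\times I_\tau .$$

By (2), $\mathbb E[(a-1)|b-1|f(b)]=0$ for every bounded $f$. Thus $\kappa_{-\tau}$ and $\kappa_{+\tau}$ have the same $b$-marginal. By (1), $\kappa_{\sigma-}$ and $\kappa_{\sigma+}$ have the same $a$-marginal. In particular, all four measures have mass

$$\theta=\tfrac14\,\mathbb E\big[|a-1||b-1|\big]=\mathbb E\big[(1-a)_+(1-b)_+\big]<1 .$$

When $\theta>0$, these marginal identities say that $(\kappa_{\sigma\tau}/\theta)$ is a *no-signalling box* with two settings per party.

**Definition 3 (Local part).** A *local part* is a nonnegative measure $\ell$ on quadruples $(a_-,a_+,b_-,b_+)\in I_-\times I_+\times I_-\times I_+$ whose $(a_\sigma,b_\tau)$-marginal $\ell_{\sigma\tau}$ is at most $\kappa_{\sigma\tau}$ for all $\sigma,\tau$. Put

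$$\Delta=\theta-\max_\ell\|\ell\|_1 .$$

The maximum is attained because the local parts form a bounded, tight and weakly closed set. The ratio $\Delta/\theta$ is the *nonlocal content* of Elitzur et al. (1992): the fraction of the box that no local hidden variable model can produce.

**Theorem 2.** *Over all style editors $G$ and content editors $H$,*

$$\min_{G,H}\ P(GHx\ne HGx)=\Delta .$$

*Moreover, any Borel bijections $G_n,H_n$ of $\mathcal X$ with $e_1(G_n)+e_2(H_n)\to0$ satisfy*

$$\liminf_n P(G_nH_nx\ne H_nG_nx)\ge\Delta .$$

The proof is in Appendix A.3. For the lower bound, we lift the editors to measure-preserving maps and cut their orbits into disjoint pieces. A piece on which the editors commute is a rectangle, and its four corners supply a local hidden variable. Every other piece must contain its own failure of commutation. Algorithm 1 reverses this picture, with at most one failure per piece.

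> **Algorithm 1: Optimal editors**
>
> **Input:** $P$ and the odds $a,b$.
>
> 1. Find a local part $\ell$ of maximal mass. If each classifier takes $k$ values, this is a linear program with at most $k^4$ variables.
> 2. Match $\kappa_{-\tau}$ to $\kappa_{+\tau}$ keeping $b$, and $\kappa_{\sigma-}$ to $\kappa_{\sigma+}$ keeping $a$. On the local part, match as $\ell$ prescribes.
> 3. Attach a quadrant of $\mathbb Z^2$ to each point, with weight $a^{-i}b^{-j}$ at $(i,j)$.
>
> **Return** the two lattice shifts, which cross between quadrants along the matchings.

Any Bell inequality for the box now bounds the editors before they are trained. The inequality of Clauser et al. (1969) gives the following.

**Corollary 1.** *Let $\varepsilon=-1$ if $a>1$ and $b>1$, and $\varepsilon=1$ otherwise. For all editors and all measurable $\alpha,\beta$ with values in $[-1,1]$,*

$$P(GHx\ne HGx)\ \ge\ \tfrac12\,\mathbb E\Big[|a-1||b-1|\big(\varepsilon\,\alpha(a)\beta(b)-\tfrac12\big)\Big].$$

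*If either classifier takes at most three values, then commuting editors exist.*

### 4.2 Examples

**Perpendicular boundaries do not help.** For $M>0$, let $S_M$ consist of the eight points $(\sigma iM,\tau jM)$ with $i,j\in\{1,2\}$, where $i\ne j$ if $\sigma=\tau=+$ and $i=j$ otherwise. Give each $c\in S_M$ a probability proportional to

$$\frac1{|e^{c_1}-1|\,|e^{c_2}-1|}. \tag{3}$$

With $(a,b)=(e^{c_1},e^{c_2})$, the resulting box is that of Popescu & Rohrlich (1994), and $\Delta=\theta\to1$ as $M\to\infty$. Smoothing gives an example in which the two orders also produce distant outputs.

**Proposition 2.** *For every $\delta>0$ and all large $M$, there are mixtures $P,Q$ of eight Gaussians on $\mathbb R^2$ for which $w_x,w_1,w_2$ have logits $x_1+x_2$, $x_1$ and $x_2$. Both editors can be chosen to be diffeomorphisms. Yet every pair of editors satisfies*

$$P\big(\|GHx-HGx\|_\infty\ge M/2\big)\ge1-\delta .$$

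**The reweighting is essential.** There is a simpler Bell argument. If $GH=HG$, then $(a(x),a(Gx),b(x),b(Hx))$ is a local hidden variable for the laws of $(a,b)$ under $P,aP,bP,Q$, as in Fine (1982). This condition is strictly weaker than $\Delta=0$.

To see this, use all sixteen points $(\pm iM,\pm jM)$ with the weights (3), multiplied by $7$ on $S_M$. Both classifiers remain calibrated. Corollary 1 with $\alpha=(-1)^i$ and $\beta=(-1)^j$ gives $\Delta\ge\theta/2>0$ for every $M$.

As $M\to0$, however, the four laws converge to a single law of full support. That limiting box is a local box mixed with a positive amount of the uniform box, so it lies in the relative interior of the local polytope. This polytope spans the affine space of no-signalling boxes (Pironio, 2005). For small $M$, the simpler argument therefore finds no obstruction.

## 5 Related Works

**Exact solutions of unpaired translation.** Moriakov et al. (2020) describe the solution set of CycleGAN (Zhu et al., 2017), and Shrestha & Fu (2024) shrink it by matching several pairs of distributions. Wang & Zhang (2022) study a single map that transports several measures at once, and solve the two-way case that underlies Proposition 1. These works concern one translation. Theorems 1 and 2 concern a relation between two translations, each of which is feasible alone.

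**Order-independent edits.** Higgins et al. (2018) and Monteiro et al. (2023) treat commutation as a property that a good model should have. Dance & Bloem-Reddy (2024) and De Lara & Ganassali (2025) obtain path-independent transports by passing through a reference distribution. That construction uses a separate map for each source and target. In Definition 1, the same map $G$ must serve both $P\to aP$ and $bP\to Q$, and Theorem 2 determines the cost of this requirement.

**Co-valid e-variables.** Equations (1) and (2) make $a,b$ co-valid in the sense of Ming et al. (2026). They observe that conditional independence and validity given a common factor imply co-validity. For a pair with conditional means exactly one, our theorems show that a common factor as in Definition 2 exists precisely when $\Delta=0$.

**Nonlocality and almost commuting maps.** Nonlocal content and its linear program are standard (Elitzur et al., 1992; Abramsky et al., 2017). Almost commuting permutations are close to commuting ones (Arzhantseva & Păunescu, 2015), at a rate that is polynomial but not linear (Becker & Mosheiff, 2021). We prescribe the Radon–Nikodym derivatives of the maps and obtain an equality. We know of no earlier formula of this kind. Our proofs borrow the skew product of Maharam (1964), the tower argument of Kac (1947), and the stationary law of the oscillating random walk (Borovkov, 1980).

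## 6 Conclusion

Calibration is enough for each controlled transfer to exist, but it does not make the order of two transfers irrelevant. The unavoidable dependence on order is exactly the nonlocal mass of a box determined by the classifiers. Our lower bound applies to smooth editors, while the editors that attain it are only measurable. We leave open when diffeomorphisms attain it, and what replaces the formula for more than two domains or attributes.

## References

- S. Abramsky, R. S. Barbosa, S. Mansfield. Contextual fraction as a measure of contextuality. *Phys. Rev. Lett.* 119, 2017.
- G. Arzhantseva, L. Păunescu. Almost commuting permutations are near commuting permutations. *J. Funct. Anal.* 269, 2015.
- O. Becker, J. Mosheiff. Abelian groups are polynomially stable. *IMRN*, 2021.
- A. A. Borovkov. A limit distribution for an oscillating random walk. *Theory Probab. Appl.* 25, 1980.
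- J. Clauser, M. Horne, A. Shimony, R. Holt. Proposed experiment to test local hidden-variable theories. *Phys. Rev. Lett.* 23, 1969.
- H. Dance, B. Bloem-Reddy. Counterfactual cocycles. arXiv:2405.13844, 2024.
- L. De Lara, L. Ganassali. What is a good matching of probability measures? arXiv:2509.16027, 2025.
- A. Elitzur, S. Popescu, D. Rohrlich. Quantum nonlocality for each pair in an ensemble. *Phys. Lett. A* 162, 1992.
- A. Fine. Hidden variables, joint probability, and the Bell inequalities. *Phys. Rev. Lett.* 48, 1982.
- C. C. Heyde. On a property of the lognormal distribution. *JRSS B* 25, 1963.
- I. Higgins et al. Towards a definition of disentangled representations. arXiv:1812.02230, 2018.
- M. Kac. On the notion of recurrence in discrete stochastic processes. *Bull. AMS* 53, 1947.
- D. Maharam. Incompressible transformations. *Fund. Math.* 56, 1964.
- J. Ming, A. Ramdas, Y. Shen, R. Wang, I. Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.
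- M. Monteiro, F. De Sousa Ribeiro, N. Pawlowski, D. C. Castro, B. Glocker. Measuring axiomatic soundness of counterfactual image models. *ICLR*, 2023.
- N. Moriakov, J. Adler, J. Teuwen. Kernel of CycleGAN as a principal homogeneous space. *ICLR*, 2020.
- S. Pironio. Lifting Bell inequalities. *J. Math. Phys.* 46, 2005.
- S. Popescu, D. Rohrlich. Quantum nonlocality as an axiom. *Found. Phys.* 24, 1994.
- V. A. Rokhlin. On the fundamental ideas of measure theory. *Mat. Sbornik* 25, 1949.
- S. Shrestha, X. Fu. Towards identifiable unsupervised domain translation. *ICLR*, 2024.
- E. Torgersen. *Comparison of Statistical Experiments.* Cambridge University Press, 1991.
- R. Wang, Z. Zhang. Simultaneous optimal transport. arXiv:2201.03483, 2022.
- Y. Xu, H. He, T. Shen, T. Jaakkola. Controlling directions orthogonal to a classifier. *ICLR*, 2022.
- J.-Y. Zhu, T. Park, P. Isola, A. Efros. Unpaired image-to-image translation using cycle-consistent adversarial networks. *ICCV*, 2017.

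## A Proofs

We use the following classical isomorphism theorem.

**Lemma 1 (Rokhlin, 1949).** *Let $\lambda_1,\lambda_2$ be finite measures on standard Borel spaces. Let $f_1,f_2$ be Borel maps into a standard Borel space, with $f_{1\#}\lambda_1=f_{2\#}\lambda_2$. Suppose that almost all conditional measures of $\lambda_i$ given $f_i$ are atomless, for $i=1,2$. Then there is a bijection $\Theta$, modulo null sets, with $\Theta_\#\lambda_1=\lambda_2$ and $f_2\circ\Theta=f_1$.*

In particular, it suffices to construct editors on any space that carries a pair $(a,b)$ with the same law and with atomless conditional measures. Conjugation by $\Theta$ then moves them to $\mathcal X$.

### A.1 Proof for Proposition 1

(i) Put $\nu_0=G_\#P$, $\nu_1=G_\#(bP)$ and $w'=w_2\circ G^{-1}$. Then $\nu_1=w'(\nu_0+\nu_1)$. Since also $(1-w_2)Q=w_2\,aP$, we have

$$(w'-w_2)(\nu_0+\nu_1)=(1-w_2)(\nu_1-Q)-w_2(\nu_0-aP).$$

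The norm of the left side is $\mathbb E[(1+b)|w_2\circ G-w_2|]$, and the norm of the right side is at most $e_1(G)$. So a style editor fixes $b$. Conversely, $G_\#P=aP$ and $b\circ G=b$ give $G_\#(bP)=abP=Q$.

(ii) By (i), a style editor forces $b$ to have the same law under $P$ and $aP$, which is (2). If (2) holds, apply Lemma 1 to $P$ and $aP$ with $f_1=f_2=b$. The conditional measures given $b$ are atomless, being mixtures of atomless measures. The corresponding condition for $H$ is part of (1). ∎

### A.2 Proof for Theorem 1

*Step 1: commutation gives a context.* Let $G,H$ commute. Let $\mathcal A$ and $\mathcal B$ be the $\sigma$-fields of $H$-invariant and $G$-invariant sets, and put $\mathcal T=\mathcal A\cap\mathcal B$. By Proposition 1, $a$ is $\mathcal A$-measurable and $b$ is $\mathcal B$-measurable.

Take a bounded $\mathcal A$-measurable $f$ and set $u=\mathbb E[f\mid\mathcal B]$. For bounded $\mathcal B$-measurable $v$,

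$$\mathbb E[(u\circ H)(v\circ H)]=\mathbb E[uvb]=\mathbb E[fvb]=\mathbb E[(f\circ H)(v\circ H)]=\mathbb E[f\,(v\circ H)].$$

Since $H$ commutes with $G$, the map $v\mapsto v\circ H$ permutes the bounded $\mathcal B$-measurable functions. Hence $u\circ H=\mathbb E[f\mid\mathcal B]=u$, so $\mathbb E[f\mid\mathcal B]=\mathbb E[f\mid\mathcal T]$. This says that $\mathcal A$ and $\mathcal B$ are independent given $\mathcal T$.

For bounded $\mathcal T$-measurable $v$, we have $\mathbb E[av]=\mathbb E[v\circ G]=\mathbb Ev$. Thus $\mathbb E[a\mid\mathcal T]=1$, and likewise $\mathbb E[b\mid\mathcal T]=1$. Modulo null sets, $\mathcal T$ is generated by a statistic $T$. This proves the forward implications in (i) and (ii).

*Step 2: a context gives commuting editors.* Work on the space of $(T,Z_1,Z_2)$, where $Z_1=(a,\xi_1)$, $Z_2=(b,\xi_2)$, and $\xi_1,\xi_2$ are new independent uniforms. Let $R_1$ be the law of $(T,Z_1)$. The measures $R_1$ and $aR_1$ have the same $T$-marginal, so Lemma 1 gives a bijection $(t,z)\mapsto(t,g_tz)$ from the first to the second. Define $h_t$ symmetrically and set

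$$G(t,z_1,z_2)=(t,g_tz_1,z_2),\qquad H(t,z_1,z_2)=(t,z_1,h_tz_2).$$

These maps commute. They are editors because $Z_1$ and $Z_2$ are independent given $T$.

*Step 3: an ergodic map with a prescribed derivative.* Suppose that $\mathbb E|\log a|<\infty$. We construct a probability measure $R$ and an ergodic bijection $G_a$ with $G_{a\#}R=a'R$, where $a'$ has the law of $a$ and atomless conditional measures. If $a\equiv1$, a Bernoulli shift will do.

Otherwise, let $U$ have the law of $\log a$ given $a\ge1$. Independently, let $V$ have the law of $-\log a$ given $a<1$. Consider the Markov chain on $\mathbb R$ that adds a fresh copy of $U$ at negative states and subtracts a fresh copy of $V$ at all other states. The measure $\rho(d\phi)=\Pr(-V\le\phi<U)\,d\phi$ is invariant, because

$$\int_{-V}^0f(\phi+U)\,d\phi+\int_0^Uf(\phi-V)\,d\phi=\int_{-V}^Uf(\phi)\,d\phi .$$

Its mass $\mathbb E(U+V)$ is finite, and so is $\int e^\phi d\rho=\mathbb E(e^U-e^{-V})$.

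Let $(\phi_k,\xi_k)_{k\in\mathbb Z}$ be the stationary chain, marked with independent uniforms $\xi_k$. Shift-invariant events of a stationary process are measurable with respect to its past, modulo null sets. Hence, in almost every ergodic component $\Pi$, the law of $(\phi_1,\xi_1)$ given the past is unchanged and $e^{\phi_0}$ is integrable. Fix such a component.

Put $R\propto e^{\phi_0}\Pi$ and $a'=e^{\phi_1-\phi_0}$, and let $G_a$ be the inverse of the left shift. Then $G_a$ is ergodic and $G_{a\#}R=a'R$, so $a'$ has mean one. Under $R$, the law of $a'$ is a mixture of the laws of $e^U$ and $e^{-V}$. These have different means, so only one such mixture has mean one, namely the law of $a$. Finally, $\xi_1$ is uniform and independent of $a'$, so the conditional measures are atomless.

*Step 4: the converse in (ii).* The positive parts of $\log a$ and $\log b$ are integrable by (1). So $\mathrm{KL}(P\|Q)=-\mathbb E\log(ab)<\infty$ makes both logarithms integrable. Apply Step 3 to $a$ and to $b$, and take the product space. Since $a$ and $b$ are independent, this space carries the correct joint law. The editors $G_a\times\mathrm{id}$ and $\mathrm{id}\times G_b$ commute. By Fubini's theorem and ergodicity, their common invariants are constant. ∎

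### A.3 Proof for Theorem 2

Steps 1–4 prove the lower bound, Step 5 attains it, and Step 6 treats approximate editors.

Fix editors $G,H$ and put $D=\{x:GHx\ne HGx\}$. After deleting an invariant null set, we have $b\circ G=b$ and $a\circ H=a$ everywhere.

*Step 1: lifting.* Equip $\mathcal X\times(0,\infty)^2$ with $\lambda=P\otimes\mathrm{Leb}\otimes\mathrm{Leb}$, and define

$$\tilde G(x,r,s)=(Gx,\ r\,a(Gx),\ s),\qquad \tilde H(x,r,s)=(Hx,\ r,\ s\,b(Hx)).$$

Both are $\lambda$-preserving bijections. For example,

$$\int f\circ\tilde G\,d\lambda=\int f(x,r\,a(x),s)\,a(x)\,d\lambda=\int f\,d\lambda .$$

The map $\tilde G$ fixes $(b,s)$, and $\tilde H$ fixes $(a,r)$. If $x\notin D$, then $a(GHx)=a(HGx)=a(Gx)$ and likewise $b(HGx)=b(Hx)$. So $\tilde G\tilde H=\tilde H\tilde G$ outside $\tilde D=D\times(0,\infty)^2$.

*Step 2: entrances and exits.* Let $A=\{r<1\}$, so that $\tilde GA=\{r<a\}$. Put

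$$A_-=A\setminus\tilde GA=\{a\le r<1\},\qquad A_+=\tilde GA\setminus A=\{1\le r<a\}.$$

For $\omega\in A_-$, let $m(\omega)$ be the least $k\ge1$ with $\tilde G^k\omega\notin A$. A point of $A$ has at most one representation

$$\tilde G^i\omega,\qquad\omega\in A_-,\quad0\le i<m(\omega), \tag{4}$$

because $i+1$ must be the first time its backward orbit leaves $A$. Therefore, for every $c>0$,

$$\int_{A_-\cap\{s<c\}}m\,d\lambda\le\lambda(A\cap\{s<c\})=c,$$

and $m$ is finite almost everywhere. The same argument applies to backward orbits starting from $A_+$. Hence $g\omega=\tilde G^{m(\omega)}\omega$ is a measure-preserving bijection $A_-\to A_+$ that fixes $(b,s)$.

Define $B=\{s<1\}$, the sets $B_\pm$, the exit time $n$ and the map $h:B_-\to B_+$ in the same way from $\tilde H$. The map $h$ fixes $(a,r)$. We delete another invariant null set so that all these exit times are finite.

Set $K_{\sigma\tau}=A_\sigma\cap B_\tau$. Integrating out $r$ and $s$ shows that $(a,b)$ sends $\lambda|_{K_{\sigma\tau}}$ to $\kappa_{\sigma\tau}$. Moreover, $g$ maps $K_{-\tau}$ onto $K_{+\tau}$, and $h$ maps $K_{\sigma-}$ onto $K_{\sigma+}$.

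*Step 3: rectangles give a local part.* Let $L=\{\omega\in K_{--}:gh\omega=hg\omega\}$. Let $\ell$ be the image of $\lambda|_L$ under

$$\omega\mapsto\big(a(\omega),\,a(g\omega),\,b(\omega),\,b(h\omega)\big).$$

The four pairs $(a_\sigma,b_\tau)$ are the values of $(a,b)$ at $\omega$, $g\omega$, $h\omega$ and $gh\omega=hg\omega$. Each of these four maps is a measure-preserving injection of $L$ into the corresponding $K_{\sigma\tau}$. So $\ell$ is a local part, and

$$\lambda(K_{--}\setminus L)=\theta-\|\ell\|_1\ge\Delta. \tag{5}$$

*Step 4: every other corner has its own failure.* For $\omega\in K_{--}$, write $\omega_j=\tilde H^j\omega$. This point lies in $A_-$ for every $j$. Define

$$C(\omega)=\{\tilde G^i\omega_j:\ 0\le j<n(\omega),\ 0\le i<m(\omega_j)\}\ \subset\ A\cap B.$$

By uniqueness in (4), a point of $C(\omega)$ determines $(i,\omega_j)$. By the same uniqueness for $\tilde H$, the point $\omega_j$ determines $(j,\omega)$. So the sets $C(\omega)$ are pairwise disjoint.

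Suppose that $C(\omega)$ misses $\tilde D$. For $j<n(\omega)$, induction on $i$ gives

$$\tilde H\tilde G^i\omega_j=\tilde G^i\omega_{j+1}\qquad(0\le i\le m(\omega_j)).$$

Since $\tilde H$ fixes $r$, it follows that $m(\omega_{j+1})=m(\omega_j)$ and $g\omega_{j+1}=\tilde Hg\omega_j$. Thus $g\omega_j=\tilde H^jg\omega$ for $0\le j\le n(\omega)$. Since $g$ fixes $s$, we get $n(g\omega)=n(\omega)$. Taking $j=n(\omega)$ yields $gh\omega=hg\omega$.

Consequently, $C(\omega)$ meets $\tilde D$ for every $\omega\in K_{--}\setminus L$. Send $\omega$ to the point of $C(\omega)\cap\tilde D$ with lexicographically least $(j,i)$. This map is injective, and it equals a measure-preserving map $\tilde G^i\tilde H^j$ on each of countably many measurable pieces. With (5),

$$\Delta\le\lambda(K_{--}\setminus L)\le\lambda(\tilde D\cap A\cap B)=P(D).$$

*Step 5: attaining the bound.* Let $\ell$ be a local part of maximal mass. For each $\sigma,\tau$, let $J_{\sigma\tau}$ be the disjoint union of two measure spaces:

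- a copy of $\ell\otimes\mathrm{Leb}_{[0,1]}$, with labels $(a,b)=(a_\sigma,b_\tau)$;
- the remainder $(\kappa_{\sigma\tau}-\ell_{\sigma\tau})\otimes\mathrm{Leb}_{[0,1]}$, of mass $\Delta$, with its own labels $(a,b)$.

The labels on $J_{\sigma\tau}$ have distribution $\kappa_{\sigma\tau}$. The remainders satisfy the same marginal identities as $\kappa$. So Lemma 1 matches the remainders by measure-preserving bijections $g$, from index $(-,\tau)$ to $(+,\tau)$ and fixing $b$, and $h$, from $(\sigma,-)$ to $(\sigma,+)$ and fixing $a$. Extend $g$ and $h$ by the identity between the copies of $\ell\otimes\mathrm{Leb}$. Then $gh=hg$ on $J_{--}$ outside a set of mass at most $\Delta$.

Let $\mathbb Z_-=\{\dots,-1,0\}$ and $\mathbb Z_+=\{1,2,\dots\}$. Form

$$\mathcal X'=\bigsqcup_{\sigma,\tau}J_{\sigma\tau}\times\mathbb Z_\sigma\times\mathbb Z_\tau,$$

and let $P'$ be the measure with weight $a(k)^{-i}b(k)^{-j}$ at $(k,i,j)$. For $a\in I_\sigma$ we have $\sum_{i\in\mathbb Z_\sigma}a^{-i}=1/|a-1|$. Hence $(a,b)$ sends $P'$ to the restriction of $\mu$ to $\{a\ne1,b\ne1\}$. Define

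$$G(k,i,j)=\begin{cases}(k,i+1,j),&i\ne0,\\(gk,1,j),&i=0,\end{cases}\qquad H(k,i,j)=\begin{cases}(k,i,j+1),&j\ne0,\\(hk,i,1),&j=0.\end{cases}$$

The bijection $G$ fixes $b$. The preimage of $(k,i,j)$ under $G$ has weight $a(k)^{-(i-1)}b(k)^{-j}$, including when $i=1$. Thus $G_\#P'=aP'$. The symmetric statements hold for $H$.

The two maps commute unless $i=j=0$. At $(k,0,0)$, which has weight one, the two orders give $(ghk,1,1)$ and $(hgk,1,1)$. So they disagree on a set of mass at most $\Delta$. Lemma 1 moves this construction to $\{a\ne1,b\ne1\}\subset\mathcal X$.

On $\{a\ne1,b=1\}$, the measures $P$ and $aP$ have equal mass by (2). There we take $G$ from Lemma 1 and $H=\mathrm{id}$. We treat $\{a=1,b\ne1\}$ symmetrically, and let both maps be the identity on $\{a=b=1\}$. These pieces add no disagreement, so the minimum equals $\Delta$.

*Step 6: approximate editors.* Let $D_n=\{G_nH_n\ne H_nG_n\}$, and pass to a subsequence along which $P(D_n)$ tends to its lower limit. Let the free group $\Gamma$ on two letters $\mathsf g,\mathsf h$ act through $G_n,H_n$, and write $\gamma_n$ for the action of $\gamma$. Define

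$$\Phi_n(x)=\big(a(\gamma_nx),\,b(\gamma_nx),\,\mathbf 1_{D_n}(\gamma_nx)\big)_{\gamma\in\Gamma}\ \in\ \big((0,\infty)^2\times\{0,1\}\big)^\Gamma .$$

The shifts $(\hat G\omega)_\gamma=\omega_{\gamma\mathsf g}$ and $(\hat H\omega)_\gamma=\omega_{\gamma\mathsf h}$ are homeomorphisms, with $\Phi_nG_n=\hat G\Phi_n$ and $\Phi_nH_n=\hat H\Phi_n$. On this sequence space, write $(a,b,d)$ for the coordinate at the identity.

We first check tightness. If $P(S_n)\to0$, then

$$P(G_n^{-1}S_n)\le(aP)(S_n)+e_1(G_n)\to0,\qquad(aP)(G_nS_n)\le P(S_n)+e_1(G_n)\to0 .$$

Since $a>0$, the second bound gives $P(G_nS_n)\to0$. The same holds for $H_n$, and hence for every fixed word. Apply this to $S_n=\{|\log a|+|\log b|>M_n\}$ for an arbitrary sequence $M_n\to\infty$. It shows that each coordinate of $\Phi_n$ is tight. So a subsequence of $\Phi_{n\#}P$ converges weakly to some $\hat P$.

The pair $(a,b)$ has law $\mu$ for every $n$. Hence $a$, $b$ and $ab$ are uniformly integrable, and the measures reweighted by them also converge weakly. Since the errors tend to zero, $\hat G$ and $\hat H$ are exact editors for $\hat P$ and $ab\hat P$.

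The closed set $\{d=1\}\cup\{\hat G\hat H=\hat H\hat G\}$ has full measure for every $n$, hence also under $\hat P$. Steps 1–4, applied to $\hat P$, now give

$$\Delta\le\hat P(\hat G\hat H\ne\hat H\hat G)\le\hat P(d=1)=\lim_nP(D_n).\qquad∎$$

### A.4 Proof for Corollary 1

For numbers in $[-1,1]$, we have $\alpha_-(\beta_-+\beta_+)+\alpha_+(\beta_--\beta_+)\le2$. Integrate this against a maximal local part, and bound the contribution of each of the four remainders by its mass $\Delta$. This gives

$$\mathbb E\big[|a-1||b-1|\,\varepsilon\,\alpha(a)\beta(b)\big]\le2(\theta-\Delta)+4\Delta .$$

Rearranging and applying Theorem 2 proves the inequality.

Now suppose that $a$ takes at most three values. If $\theta=0$, then $\Delta=0$. Otherwise one of $I_\pm$, say $I_-$, contains exactly one value $a_-$ of $a$. Glue $\kappa_{+-}$ and $\kappa_{++}$ along their common $a$-marginal, and append the constant $a_-$. The marginal identities show that this is a local part of mass $\theta$. So $\Delta=0$, and Theorem 2 gives commuting editors. ∎

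### A.5 Proof for Proposition 2

Draw $c\in S_M$ with the weights (3). Let $P$ be the law of $c+N$, where $N$ is independent of $c$ and has independent $\mathcal N(-\frac12,1)$ coordinates.

A horizontal line that meets $S_M$ contains exactly two of its points, one on each side of the vertical axis. Their contributions to $\mathbb E[e^{c_1}-1\mid c_2]$ cancel by (3). Since $\mathbb Ee^{N_1}=1$, we get $\mathbb E[e^{X_1}\mid X_2]=1$, and symmetrically $\mathbb E[e^{X_2}\mid X_1]=1$. Thus $Q=e^{x_1+x_2}P$ is a probability measure, again a mixture of eight Gaussians. The feature $z_1(x)=x_1$ gives the stated classifiers.

On each horizontal line, let $G$ be the increasing rearrangement from the density $p(x_1\mid x_2)$ to the density $e^{x_1}p(x_1\mid x_2)$. Both are positive, with distribution functions that are smooth in $(x_1,x_2)$, so $G$ is a diffeomorphism. It is a style editor by Proposition 1(i). Define $H$ in the same way on vertical lines.

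Now let $G,H$ be any editors. As $M\to\infty$, the mixture weights of $P,aP,bP,Q$ concentrate on the two centers in the quadrants $(-,-)$, $(+,-)$, $(-,+)$, $(+,+)$, respectively. Under all four laws, the noise has identity covariance and coordinate means $\pm\frac12$. The points $x,Gx,Hx,HGx,GHx$ have laws $P,aP,bP,Q,Q$. So for large $M$, with probability at least $1-\delta$, each of them lies within $M/4$ of a center in its own quadrant, in the maximum norm.

On this event, suppose that $x$ is near $(-iM,-iM)$. Since $G$ fixes the second coordinate, $Gx$ is near $(iM,-iM)$. Since $H$ fixes the first coordinate, $HGx$ is near $(iM,(3-i)M)$. Symmetrically, $GHx$ is near $((3-i)M,iM)$. These two centers are at distance $M$, so $\|GHx-HGx\|_\infty\ge M/2$. ∎
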